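# Building Posteriors from Small Blocks: A Sharp Sample Size Threshold for Additive Neural Networks in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian additive neural network of Zhou, Xiong and Singh is a sum of sub-networks that are independent under the variational posterior, each reading at most $c$ of the $p$ inputs. We ask when such a sum can represent the posterior of linear regression with $n\ge 2p$ standard Gaussian inputs, where $c=1$ suffices for prediction. For $2\le c\le p^{1/20}$ we find the threshold $n_*(p,c)$, including its leading constant. Above it the posterior is represented exactly, with high probability. Below it, and for $n=o(p^2)$, every such network is at total variation distance $1-o(1)$, whatever its size or weight distributions. The threshold passes from $2p^2/(\pi(c-1)^2)$ to $p^2/(4c\log(p/c))$ along an explicit curve at $c\asymp\log p$. Thus logarithmic clusters, which keep the number of candidate interactions polynomial, need order $p^2/\log^2p$ samples. For larger clusters, up to $p/\log^4p$, our bounds match within a logarithmic factor. The proofs work by estimating the factor width of a random covariance matrix.

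## 1 Introduction

A Bayesian additive neural network (AddNN) [1] has the form $f(x)=\sum_{j=1}^k g_j(x_{T_j})$, where the sub-network $g_j$ reads a cluster $T_j$ of the inputs. Only subsets of a cluster can interact. Theorem 4 of [1] uses this to show that if the true function has polynomially many clusters of size $O(\log p)$, then some AddNN predicts well and has polynomially many candidate interactions. The same network is also used to report uncertainty. Its first layer has a point-mass variational posterior, which fixes the clusters, and the weights of different sub-networks are independent. A cluster therefore limits both which inputs can interact and which effects can share a source of randomness.

Three lines of earlier work bear on the second limit. The **first** studies factorized variational inference, for additive Gaussian processes [2], neural networks [3] and linear regression [4]. An AddNN can do more than a factorization over disjoint groups of inputs, because it may use any number of overlapping clusters chosen after seeing the data.

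The **second** concerns the *factor width* of a matrix, introduced in [5], where width two is characterized. Blekherman, Dey, Molinaro and Sun [6] give worst-case bounds for the dual cone and construct members of it from restricted isometries. Song and Parrilo [7] prove average-case inapproximability results, including an upper bound on the Gaussian width of the unit-trace matrices of given factor width. Johnston, Moein, Pereira and Plosker [8] give sufficient conditions in terms of the spectrum.

A **third** line finds thresholds for a Wishart matrix to enter a convex cone, such as the separability threshold of Aubrun, Szarek and Ye [9]. We know of no earlier determination of the threshold for factor width $c\ge3$.

**Beyond prediction: how large must the clusters be?** We take a linear model with independent features, so that there are no interactions at all. Even here, Theorem 4 of [1] extends from prediction to the posterior only when $n$ is at least of order $p^2/\log^2p$. With $n=p^{2-a}$ samples, $0<a<1$, some cluster must contain $p^{a-o(1)}$ inputs. For $c\le p^{1/20}$ we locate the transition up to a factor $1+o(1)$.

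**One nonlinearity for both bounds.** The lower bound applies $\operatorname{arsinh}$ to each rescaled sample correlation to obtain a separating matrix. The upper bound weights signed clusters by the exponential of the same function. This choice makes the constants agree. The supporting tools are an argument from the theory of the GHS inequality [10], a second moment truncated on all subsets as in [11], and Kleitman's theorem [12].

### 1.1 Preliminaries

**The model.** Let $X\in\mathbb R^{n\times p}$ have independent $N(0,1)$ entries, and let $y\mid\beta\sim N(X\beta,I)$. The prior on $\beta$ is Gaussian with precision $0\preceq\Omega\preceq I$. The case $\Omega=I$ is a single function block of [1]. The posterior is
$$\Pi=N(\mu,\Sigma),\qquad \Sigma=(X^TX+\Omega)^{-1}.$$
Our results hold for all $y$ simultaneously.

**The variational family.** We summarize a function by its main effects $b(f)=(f(e_i)-f(0))_{i\le p}$. Let $\mathcal Q_c$ be the set of laws of $b(f)$, where $f=\sum_{j\le k}g_j(x_{T_j})$, the $T_j$ are fixed sets of size at most $c$, and the $g_j$ are arbitrary independent random functions. The finite number $k$, the clusters and the laws may all depend on the data.

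Equivalently, $\mathcal Q_c$ consists of the laws of finite sums of independent random vectors, each supported on a fixed set of at most $c$ coordinates. Increments of the post-training ANOVA main effects of [1] give the same family.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}AB$, and $A_T$ for a principal submatrix. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one over $X$. Constants $C$ may change from line to line and depend only on parameters declared fixed. Throughout, $L=\log(p/c)$ and $z\sim N(0,1)$.

## 2 Building a posterior from clusters: factor width and the threshold

We first reduce exact representation to a question about $\Sigma$. Then we define the threshold and state the two bounds. Proofs are in the supplement.

**What is factor width?** Let $\mathcal F_c$ be the convex cone generated by the matrices $vv^T$ with $v$ having at most $c$ nonzero entries. Its members have factor width at most $c$. A symmetric matrix is *$c$-locally PSD* if all its $c\times c$ principal submatrices are positive semidefinite.

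**Proposition 1.** *If $Q\in\mathcal Q_c$ has finite second moments, its covariance lies in $\mathcal F_c$. Conversely, if $\Sigma\in\mathcal F_c$, then the posterior of $x\mapsto\beta^Tx$ is exactly the law of an AddNN with at most $p(p+3)/2$ linear sub-networks and clusters of size at most $c$.*

**What is the threshold?** For $\theta>0$ put
$$h(x)=\operatorname{arsinh}(\theta x),\quad Z=\mathbb E\sqrt{1+\theta^2z^2},\quad s=\frac\theta Z,\quad m=\mathbb E[zh(z)],\quad D=sm-\log Z. \tag{1}$$
As $\theta$ increases, $s$ increases from $0$ to $\sqrt{\pi/2}$, so we may regard $D$ as a function of $s$. By Lemma 2 it increases from $0$ to $D_\infty=\frac12(\log4\pi-\gamma_{\rm E})=0.9769\ldots$, where $\gamma_{\rm E}$ is Euler's constant.

**Definition 1.** For $2\le c<p$, let
$$s_*=\sup\Big\{s<\sqrt{\pi/2}:\ D(s)\le\frac{2L}{c-1}\Big\},\qquad \lambda=(c-1)s_*,\qquad n_*=\frac{p^2}{\lambda^2}.$$

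For large $p$ there are three regimes.

| Cluster size | Threshold $n_*$ |
|---|---|
| $c\le2.04\log p$ | $\dfrac{2p^2}{\pi(c-1)^2}$ |
| $c\sim\kappa\log p$ with $\kappa>2/D_\infty=2.047\ldots$ | $\sim\dfrac{p^2}{c^2s^2}$, where $D(s)=2/\kappa$ |
| $c/\log p\to\infty$ | $\sim\dfrac{p^2}{4c\log(p/c)}$ |

### 2.1 Below the threshold

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Suppose $2\le c\le p/\log^4p$ and $2p\le n\le(1-\epsilon)n_*$. Then whp $\Sigma\notin\mathcal F_c$, so $\Pi\notin\mathcal Q_c$. If also $n=o(p^2)$, which is automatic when $c\to\infty$, then*
$$\inf_{Q\in\mathcal Q_c}\mathrm{TV}(Q,\Pi)\to1\quad\text{in probability.}$$

**Remark 1.** The sub-networks may have any depth, width and weight distribution. The theorem therefore covers all four AddNN variants of [1]: MC dropout, random features, deep kernel learning and deep random features. It also holds for every training objective.

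### 2.2 Above the threshold

**Theorem 2.** *Whp $\Sigma\in\mathcal F_c$, so the posterior is represented exactly, in each of the following cases:*

*(a) $2\le c\le p^{1/20}$ and $n\ge(1+\epsilon)n_*$ for a fixed $\epsilon>0$;*

*(b) $p^{1/20}<c\le p$ and $n\ge C_0p^2/c$, where $C_0$ is an absolute constant.*

**Remark 2.** For $2\le c\le p^{1/20}$ and $n\ge p^{8/5}$, the same $n_*$ is the sharp threshold for the Wishart matrix $X^TX$ to have factor width at most $c$ (see the end of §5.3).

## 3 Consequences for inference: interactions and credible intervals

A cluster of size $c$ has $2^c$ subsets. A polynomial list of candidate interactions therefore forces $c=O(\log p)$. Substituting the table into Theorems 1 and 2 gives the following.

**Corollary 1.** *(a) If $2p\le n=o(p^2/\log^2p)$, then whp every AddNN with clusters of size $O(\log p)$ is at total variation distance $1-o(1)$ from $\Pi$. If $n\ge\delta p^2/\log^2p$ for a fixed $\delta>0$, then whp $O(p^2)$ clusters of size $O(\log p)$ represent $\Pi$ exactly.*

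*(b) Let $n\sim p^{2-a}$ for a fixed $a\in(0,1)$. Whp the least cluster size that represents $\Pi$ lies between $(1-o(1))\,p^a/(4(1-a)\log p)$ and $Cp^a$. For $a\le1/20$ it is asymptotic to the lower bound.*

**Uncertainty of a single contrast.** Total variation tests the whole joint law. When $n$ is proportional to $p$, the failure already shows in one-dimensional credible intervals. For a positive definite covariance $K$, define
$$\operatorname{dist}(K)=\max_{w\ne0}\frac{w^TKw}{w^T\Sigma w}\Big/\min_{w\ne0}\frac{w^TKw}{w^T\Sigma w}.$$
Rescaling all error bars by a common factor does not change this distortion.

**Theorem 3.** *If $n/p\to\alpha\in(1,\infty)$ and $1\le c=o(p)$, then in probability*
$$\inf_{K\in\mathcal F_c,\ K\succ0}\operatorname{dist}(K)\to\Big(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\Big)^2,$$
*and $\operatorname{dist}(I)$ has the same limit.*

By this measure, clusters of any sublinear size do no better than clusters of size one. At $n=2p$, the ratio of reported to true posterior standard deviation varies across contrasts by a factor of at least $5.8$.

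## 4 Discussion

Clusters that are large enough for a regression function can be far too small for its posterior. The cause is independence between sub-networks, and a variational family that couples them is not subject to our lower bound.

Theorem 2 is an existence statement. It does not say that maximizing the evidence lower bound finds the representation. We have not proved that $n_*$ is sharp for $c>p^{1/20}$, where a factor $O(\log(p/c))$ remains, and we have treated only Gaussian designs.

## 5 Supplement

We first collect basic facts, and then prove the three theorems in order.

### 5.1 Basic facts

We use the following standard results [13, 14]. Put $S=X^TX/n$.

**(F1)** The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Hence, if $\liminf n/p>1$, whp
$$\|S-I\|\le C\sqrt{p/n},\qquad \|S^{-1}\|\le C,\qquad \|n\Sigma-S^{-1}\|\le C/n.$$

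**(F2)** For fixed $\eta\in(0,1/2)$ there is a set $\mathcal N$ of at most $e^{cL+Cc}$ unit $c$-sparse vectors such that every symmetric $A$ satisfies
$$\max_{|T|=c}\|A_T\|\le(1-2\eta)^{-1}\max_{v\in\mathcal N}|v^TAv|.$$
This includes the case $c=p$.

**(F3)** The inverse of $((X^TX)^{-1})_T$ is standard Wishart with $n-p+|T|$ degrees of freedom.

**(F4)** The Gram matrix of $q\le n$ independent uniform unit vectors in $\mathbb R^n$ has density proportional to $\det(\cdot)^{(n-q-1)/2}$ in its off-diagonal entries.

**Lemma 1.** *(a) If $K\in\mathcal F_c$, then $\Delta K\Delta\in\mathcal F_c$ for diagonal $\Delta$, $\langle M,K\rangle\ge0$ for $c$-locally PSD $M$, and $\|K\|_F^2\le c\sum_iK_{ii}^2$.*

*(b) If $R$ is symmetric and $t\ge2\|R\|_F$, then $tI+R\in\mathcal F_2$.*

*Proof.* (a) The first two claims hold for the generators $vv^T$. Cauchy–Schwarz on each generator gives $K\preceq c\operatorname{diag}K$. Take the inner product with $K$.

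(b) Let $w_i$ be the Euclidean norm of row $i$ of $R$. For each $i<j$ with $R_{ij}\ne0$, take the PSD $2\times2$ block with off-diagonal entry $R_{ij}$ and diagonal entries $|R_{ij}|w_j/w_i$ and $|R_{ij}|w_i/w_j$. By Cauchy–Schwarz, the sum of these blocks has $i$th diagonal entry at most $\|R\|_F\le t+R_{ii}$. The remainder is a nonnegative diagonal matrix. ∎

**Proof of Proposition 1.** If a finite sum of independent vectors is square integrable, so is each summand, by Fubini's theorem. Their covariances add, and each is supported on some $T_j\times T_j$.

Conversely, Carathéodory's theorem gives $\Sigma=\sum_jv_jv_j^T$ with at most $p(p+1)/2$ vectors, each $c$-sparse. Take $f(x)=\sum_i\mu_ix_i+\sum_jz_jv_j^Tx$ with independent standard normal $z_j$. ∎

**The functions in (1).** Put
$$\ell(x)=\frac{e^{h(x)}}Z=\frac{\sqrt{1+\theta^2x^2}+\theta x}{Z}.$$
Separating even and odd parts gives
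$$\mathbb E\ell(z)=1,\qquad \ell(x)-\ell(-x)=2sx,\qquad \mathbb E[\ell(z)\log\ell(z)]=D,\qquad 0<\ell(x)\le1+3|x|. \tag{2}$$

**Lemma 2.** *(a) We have $m\ge s$. The function $D(s)$ is increasing and convex, with $D(s)\sim s^2/2$ at $0$ and limit $D_\infty$ at $\sqrt{\pi/2}$. Hence $D\asymp s^2$ and $\lambda^2\asymp c\min(c,L)$.*

*(b) $\Psi(t)=\log\mathbb Ee^{th(z)}$ is a nondecreasing concave function of $t^2$.*

*Proof.* (a) Since $1/s=\mathbb E\sqrt{\theta^{-2}+z^2}$, the quantity $s$ increases from $0$ to $\sqrt{\pi/2}$. Differentiating in $\theta$ gives $Z'=\theta m'$, so $dD/ds=m$, which is increasing. Integration by parts and Jensen's inequality give
$$m=\theta\,\mathbb E(1+\theta^2z^2)^{-1/2}\ge s,$$
and $m/s\to1$ as $\theta\to0$.

As $\theta\to\infty$, $\ell(x)\to\sqrt{2\pi}\max(x,0)$. By (2) and dominated convergence,
$$D\to\int_0^\infty xe^{-x^2/2}\log(\sqrt{2\pi}\,x)\,dx=D_\infty.$$

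(b) This is an instance of the criterion of [10], and we give a direct proof. The variable $h(z)$ has an even density proportional to $e^{-V}$, where $V''(u)=\theta^{-2}\cosh2u-\operatorname{sech}^2u$ increases with $|u|$.

For $t\ge0$, let $\nu(u)\propto e^{tu-V(u)}$ be the tilted density, with mean $u_0\ge0$. The function $\log\nu(u_0+x)-\log\nu(u_0-x)$ vanishes at $0$ and is concave for $x\ge0$. So $d(x)=\nu(u_0+x)-\nu(u_0-x)$ is nonnegative up to some $x_0$ and nonpositive afterwards. Since $\int_0^\infty x\,d(x)\,dx=0$, we may take $x_0$ finite, and
$$\Psi'''(t)=\int_0^\infty x(x^2-x_0^2)\,d(x)\,dx\le0.$$
As $\Psi'(0)=0$, the ratio $\Psi'(t)/t\ge0$ is nonincreasing. ∎

**Sample correlations.** The sharp estimates are made in the range
$$2\le c\le p^{1/20},\qquad n\ge p^{8/5}. \tag{3}$$
Let $\Delta$ be the diagonal matrix of column norms of $X$, and let $u_i$ be the normalized columns. Put $G_{ij}=\sqrt n\langle u_i,u_j\rangle$ for $i\ne j$, and $G_{ii}=0$. By (F1), whp $\|G\|\le C\sqrt p$ and $\|\Delta^{-1}\Omega\Delta^{-1}\|\le C/n$. Under (3) we therefore have, whp,
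$$\Delta\Sigma\Delta=\Big(I+\frac G{\sqrt n}+\Delta^{-1}\Omega\Delta^{-1}\Big)^{-1}=I-\frac G{\sqrt n}+R,\qquad\|R\|_F\le\frac{Cp^{3/2}}n=o(1). \tag{4}$$
Let $\Gamma$ be a symmetric matrix with zero diagonal and independent $N(0,1)$ entries above it.

**Lemma 3.** *Assume (3). If $|U|\le2c$ and $|F(x)|\le p^{5c}(1+\max|x_{ij}|)^2$, then for large $p$*
$$|\mathbb EF(G_U)-\mathbb EF(\Gamma_U)|\le p^{-1/2}\,\mathbb E|F(\Gamma_U)|+p^{-5c}.$$

*Proof.* The entries of both matrices are uniformly sub-Gaussian. So the box $\max|x_{ij}|\le\sqrt c\log p$ fails with probability at most $e^{-c\log^2p/C}$. By Cauchy–Schwarz, its complement contributes $o(p^{-5c})$ to either expectation.

On the box, $\|x\|_F\le2c^{3/2}\log p$. Hence
$$\frac{n-|U|-1}2\log\det\Big(I+\frac x{\sqrt n}\Big)=-\frac12\sum_{i<j}x_{ij}^2+O\Big(\frac{c^{9/2}\log^3p}{\sqrt n}\Big),$$
and the error is $o(p^{-1/2})$. By (F4), the ratio of the two densities is constant on the box up to a factor $1+o(p^{-1/2})$. Both laws give the box mass $1-o(p^{-1/2})$, so the ratio itself is $1+o(p^{-1/2})$. ∎

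### 5.2 Proof of Theorem 1

We first show that a separating matrix with enough margin excludes all of $\mathcal Q_c$, including laws without moments.

**Lemma 4.** *Let $c\le p/\log^4p$, let $\tilde\Sigma$ be a covariance with $\|\tilde\Sigma\|\le C$, and let $M$ be $c$-locally PSD. Put $\gamma=-\langle M,\tilde\Sigma\rangle$, and suppose*
$$\omega:=\frac{\gamma}{\|M\|\sqrt{cp}}\to\infty.$$
*Then $\mathrm{TV}(Q,N(\mu,\tilde\Sigma))\to1$ uniformly in $\mu$ and $Q\in\mathcal Q_c$.*

*Proof.* Normalize $\|M\|=1$. Suppose the distance is $1-\delta$. Subtracting two independent copies of a maximal coupling gives a coupling of $N(0,2\tilde\Sigma)$ with the symmetrization of $Q$, in which the two agree with probability at least $\delta^2$.

The symmetrization is a mixture of laws of sums $Y=\sum_j\varepsilon_jw_j$, with independent uniform signs $\varepsilon_j$ and fixed $c$-sparse vectors $w_j$. It suffices to find a set of Gaussian probability $1-o(1)$ that has probability $o(1)$ for all such sums.

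Let $N=\lfloor\omega^{1/2}\rfloor$, $\rho=(Np)^{1/4}$, and
$$\mathcal A=\{x:\ x^TMx\le-\gamma,\ \ \|x\|_4\le\rho,\ \ \|x\|_\infty\le\log p,\ \ \|Mx\|_\infty\le\log p\}.$$
Under $N(0,2\tilde\Sigma)$, the quadratic form has mean $-2\gamma$ and variance at most $Cp=o(\gamma^2)$. Markov's inequality and Gaussian tails handle the other conditions. So $\mathcal A$ has Gaussian probability $1-o(1)$.

For a set $J$ of indices, put $\sigma(J)=\|\operatorname{diag}\sum_{j\in J}w_jw_j^T\|_F$. This is subadditive over disjoint sets. Scan the indices in order, and close the current group as soon as its $\sigma$ reaches $2\rho^2$.

*Case 1: at least $N$ groups are closed.* Let $Y_J$ be the sum over a closed group. Jensen's inequality gives the first bound below, and the Minkowski and Khintchine inequalities give the second:
$$\mathbb E\|Y_J\|_4^4\ge\sigma(J)^2\ge4\rho^4,\qquad\mathbb E\|Y_J\|_4^8\le105\,\sigma(J)^4.$$
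By Paley–Zygmund, $\mathbb P(\|Y_J\|_4>\rho)\ge1/200$. So with probability $1-o(1)$, at least $N/400$ group sums have norm greater than $\rho$.

Multiplying the group sums by new independent signs does not change the law of $Y$. Kleitman's theorem [12] states that, for $t$ vectors of norm greater than $\rho$ in a normed space, at most $\binom t{\lfloor t/2\rfloor}$ of the $2^t$ signed sums lie in any one ball of radius $\rho$. Applying it to the new signs gives $\mathbb P(\|Y\|_4\le\rho)=o(1)$.

*Case 2: fewer than $N$ groups are closed.* Remove the last index of each closed group. The remaining set $J$ has $\sigma(J)\le2N\rho^2$. The supports of the removed vectors cover a set $U$ of at most $Nc$ coordinates.

Let $Y'$ be $Y$ with the coordinates in $U$ set to zero. It is a signed sum over $J$. Its covariance $K$ lies in $\mathcal F_c$, and Lemma 1 gives $\|K\|_F^2\le c\,\sigma(J)^2$. Therefore
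$$\mathbb E\,Y'^TMY'\ge0,\qquad\operatorname{Var}(Y'^TMY')\le2\operatorname{tr}(MKMK)\le8N^3cp=o(\gamma^2).$$
If $Y\in\mathcal A$, then
$$Y'^TMY'\le-\gamma+3|U|\log^2p\le-\gamma+3N\sqrt{cp}\le-\gamma/2.$$
By Chebyshev's inequality this has probability $o(1)$. ∎

Next we construct the separating matrix that gives the sharp constant.

**Lemma 5.** *Assume (3) and fix $\eta\in(0,1/100]$. There is a symmetric matrix $A$ with zero diagonal such that whp*
$$\max_{|T|=c}\|A_T\|\le(1+5\eta)\lambda,\qquad\|A\|\le C\sqrt p,\qquad\langle A,G\rangle=(1+o(1))p^2.$$

*Proof.* We take $A_{ij}=a(G_{ij})$ for an odd $C$-Lipschitz function $a$ with $\mathbb E[za(z)]=1$.

*Principal submatrices.* Suppose first that $s_*\ge(1-\eta)\sqrt{\pi/2}$. Let $a$ be a multiple of $\max(-1,\min(1,tx))$, with $t=t(\eta)$ so large that $\|a\|_\infty\le(1+\eta)\sqrt{\pi/2}$. Bounding row sums gives $\|A_T\|\le(c-1)\|a\|_\infty\le(1+5\eta)\lambda$.

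Otherwise, choose $\theta$ with $s=s_*$. Then $\theta\le C$ and $ND=cL$, where $N=\binom c2$. Take $a=h/m$, whose Lipschitz constant is $\theta/m\le Z\le C$.

For a unit vector $v$ supported on a $c$-set $T$, put $t_{ij}=cv_iv_j$. Then
$$\sum_{i<j}t_{ij}^2=\frac{c^2}2\Big(1-\sum_iv_i^4\Big)\le N.$$
Lemma 2(b) and Jensen's inequality over the $N$ pairs in $T$ give $\sum_{i<j}\Psi(t_{ij})\le N\Psi(1)=N\log Z$. Hence
$$\mathbb P\Big(\Big|\sum_{i<j}t_{ij}h(\Gamma_{ij})\Big|>N\log Z+(1+\eta)cL\Big)\le2e^{-(1+\eta)cL}.$$
By Lemma 3, the same event for $G$ has probability at most $4e^{-(1+\eta)cL}+p^{-5c}$.

For $G$, the sum equals $\frac{cm}2v^TAv$. The cutoff is at most $(1+\eta)N(\log Z+D)=(1+\eta)Ns_*m$. So $|v^TAv|\le(1+\eta)\lambda$ outside this event. A union bound over the set in (F2) proves the first claim.

*Operator norm.* For a fixed unit vector $w$, write
$$w^TAw=2\sum_iw_iF_i(u_i),\qquad F_i(u)=\sum_{j<i}w_j\,a(\sqrt n\langle u,u_j\rangle).$$
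If $\|[u_1,\dots,u_{i-1}]\|\le2$, then $F_i$ is odd and $C\sqrt n$-Lipschitz. By concentration on the sphere, $F_i(u_i)$ is then conditionally centered and $C$-sub-Gaussian.

Multiply the $i$th term by the indicator of this norm condition. The resulting martingale sum has tail $2e^{-t^2/C}$. By (F1), whp all the indicators equal one. Now (F2) with $c=p$ gives $\|A\|\le C\sqrt p$.

*Inner product.* The variables $G_{ij}a(G_{ij})$, $i<j$, are pairwise independent and have bounded variance. Their common mean is $1+o(1)$ by Lemma 3. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 1.** We show that whp there are a diagonal rescaling $\tilde\Sigma$ of $\Sigma$ and a nonzero $c$-locally PSD matrix $M$ with
$$\|\tilde\Sigma\|\le C,\qquad-\langle M,\tilde\Sigma\rangle\ge\frac{\|M\|\,p^{3/2}}{C\sqrt n}. \tag{5}$$
This gives $\Sigma\notin\mathcal F_c$ by Lemma 1.

It also gives the second claim. By Lemma 2, $nc/p^2\le C/\min(c,L)$, and $L\to\infty$. If $n=o(p^2)$, then $nc/p^2\to0$, both along subsequences where $c$ is bounded and along those where $c\to\infty$. So $\omega\ge p/(C\sqrt{nc})\to\infty$. Lemma 4 applies, since $\mathcal Q_c$ is invariant under diagonal rescaling.

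To prove (5), put $\eta=\epsilon/100$. By passing to subsequences, we may treat two cases separately.

*Case 1: (3) holds.* Take $\tilde\Sigma=\Delta\Sigma\Delta$ and $M=I+A/((1+5\eta)\lambda)$. By Lemma 5, $M$ is $c$-locally PSD, $\|M\|\le C\sqrt p/\lambda$ and $\|M\|_F\le Cp$. By (4),
$$\langle M,\tilde\Sigma\rangle=p-\frac{(1+o(1))p^2}{(1+5\eta)\lambda\sqrt n}+o(p)\le-\frac{\epsilon p^2}{3\lambda\sqrt n},$$
because $p\le\sqrt{1-\epsilon}\;p^2/(\lambda\sqrt n)$. This proves (5).

*Case 2: (3) fails.* Here we use a restricted isometry, as in [6]. For large $p$,
$$n\le(1-\epsilon/2)\,p^2/(4cL).$$
Indeed, either $c>p^{1/20}$ and $n_*\sim p^2/(4cL)$, or $c\le p^{1/20}$ and $n<p^{8/5}$.

For a fixed unit vector $v$, the chi-squared tail bound gives
$$\mathbb P\big(|v^TSv-1|>2\sqrt{t/n}+2t/n\big)\le2e^{-t}.$$
Take $t=(1+\eta)cL=o(n)$. By (F2), whp
$$\max_{|T|=c}\|S_T-I\|\le2(1+5\eta)\sqrt{cL/n}\le\delta:=(1-\epsilon/5)\,p/n.$$
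So $M=S-(1-\delta)I$ is $c$-locally PSD, and $\|M\|\le C\sqrt{p/n}$ by (F1).

Take $\tilde\Sigma=n\Sigma$, so that $\langle S,\tilde\Sigma\rangle\le p$. By (F3), each $(S^{-1})_{ii}$ has mean $n/(n-p-1)$ and standard deviation at most $C/\sqrt n$. So $\operatorname{tr}S^{-1}$ has standard deviation at most $Cp/\sqrt n=o(p^2/n)$. Together with (F1), this gives whp
$$\langle M,\tilde\Sigma\rangle\le p-\frac{(1-\delta)p}{1-p/n}+o(p^2/n)\le-\frac{\epsilon p^2}{6n}.$$
This proves (5). ∎

### 5.3 Proof of Theorem 2

**Lemma 6.** *Assume (3), fix $\eta\in(0,1/25]$, and let $H=G$ or $H=-G$. Then whp*
$$(1+2\eta)I+\frac{(1-\eta)\lambda}{p-1}H\in\mathcal F_c.$$

*Proof.* Choose $\theta$ with $s=(1-\eta)s_*$. Then $\theta\le C$, and Lemma 2 gives
$$D\le\min\Big(1,\ (1-\eta)\frac{2L}{c-1}\Big),\qquad\theta^2\le C\min(1,L/c).$$

*Step 1: weights on signed clusters.* Let $v$ range over the vectors in $\{0,\pm1\}^p$ whose support $T_v$ has size $c$. For $U\subseteq T_v$ put
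$$\Lambda_{v,U}=\prod_{i<j\text{ in }U}\ell(v_iv_jH_{ij}),\qquad\Lambda_v=\Lambda_{v,T_v},\qquad\tau_q=\exp\Big(\binom q2D+\frac{\eta qL}4\Big).$$
Let $\mathcal E_v$ be the event that $\Lambda_{v,U}\le\tau_{|U|}$ for all $U\subseteq T_v$. Put $W_v=\Lambda_v\mathbf 1_{\mathcal E_v}$, so that $W_v\le\tau_c\le p^c$. Define
$$B=\frac pc\operatorname{avg}_v\big[W_v\,vv^T\big]\in\mathcal F_c.$$
Then $B_{ii}=b_i$ and $B_{ij}=\frac{c-1}{p-1}b_{ij}$, where
$$b_i=\operatorname{avg}[W_v\mid i\in T_v],\qquad b_{ij}=\operatorname{avg}[v_iv_jW_v\mid i,j\in T_v].$$
Steps 2 to 4 prove that
$$\mathbb E(b_i-1)^2\le Cp^{-1/2},\qquad\mathbb E(b_{ij}-sH_{ij})^2\le Cp^{-1/2}. \tag{6}$$

Let $P$ be $\{i\}$ or $\{i,j\}$, let $r=|P|$, and put $\xi_v=W_v-\Lambda_{v,P}$. By (2), the two differences in (6) are the averages of $\xi_v$ and of $v_iv_j\xi_v$ over $T_v\supseteq P$. It suffices to bound the average of $|\mathbb E\xi_v\xi_{v'}|$ over independent uniform $v,v'$ whose supports contain $P$.

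*Step 2: the truncation removes little mass.* In this step and the next, replace $H$ by $\Gamma$. Let $\mathbb P_v$ have density $\Lambda_v$ with respect to the law of $\Gamma$.

Under $\mathbb P_v$, the variables $\log\ell(v_iv_j\Gamma_{ij})$, for $i<j$ in $T_v$, are independent with mean $D$. After centering they are $C\theta$-sub-Gaussian, by (2) and $|h(x)|\le\theta|x|$. Hoeffding's inequality and a union bound over $U$ give
$$\mathbb P_v(\mathcal E_v^{\,\mathsf c})\le2^ce^{-L^2/(C\theta^2)}\le2^ce^{-L\max(c,L)/C}\le p^{-2}$$
for large $p$.

*Step 3: pairs of clusters.* Let $U=T_v\cap T_{v'}$ and $q=|U|$. The products $\Lambda_v/\Lambda_{v,U}$ and $\Lambda_{v'}$ involve disjoint sets of entries. So
$$\mathbb E\,W_vW_{v'}\le\tau_q\,\mathbb E\big[(\Lambda_v/\Lambda_{v,U})\Lambda_{v'}\big]=\tau_q.$$
The other three terms of $(W_v+\Lambda_{v,P})(W_{v'}+\Lambda_{v',P})$ each have mean at most $\mathbb E\Lambda_{v,P}\Lambda_{v',P}\le C$. Thus $\mathbb E|\xi_v\xi_{v'}|\le C\tau_q$.

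Now suppose $U=P$. Then also $\mathbb EW_vW_{v'}\le\mathbb E\Lambda_{v,P}\Lambda_{v',P}$, so $\mathbb E|\xi_v\xi_{v'}|\le C$. Moreover, $\xi_v$ and $\xi_{v'}$ are independent given $\Gamma_P$, and
$$\mathbb E[\xi_v\mid\Gamma_P]=-\mathbb E[\Lambda_v\mathbf 1_{\mathcal E_v^{\mathsf c}}\mid\Gamma_P]\in[-\Lambda_{v,P},0].$$
By Cauchy–Schwarz under $\mathbb P_v$ and Step 2,
$$|\mathbb E\xi_v\xi_{v'}|\le\mathbb E\big[\Lambda_v\mathbf 1_{\mathcal E_v^{\mathsf c}}\Lambda_{v',P}\big]\le C/p.$$

*Step 4: summing over overlaps.* Return to $H$. Lemma 3 applies to both signs of $G$. It gives $|\mathbb E\xi_v\xi_{v'}|\le Cp^{-1/2}$ when $q=r$, and $|\mathbb E\xi_v\xi_{v'}|\le C\tau_q$ when $q>r$.

The probability of overlap $q$ is at most $\binom{c-r}{q-r}e^{-(q-r)L}$. So it remains to show
$$\sum_{q=r+1}^c\binom{c-r}{q-r}e^{-(q-r)L}\tau_q\le Cp^{-1/2}. \tag{7}$$
Note that $\log c\le L/19$. For $q\le12/\eta$, use $D\le1$ and $q\le3(q-r)$. The term is then at most
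$$C\exp\big(-(q-r)L(1-\tfrac1{19}-\tfrac{3\eta}4)\big)\le Ce^{-0.9L}.$$
For $q>12/\eta$, the logarithm of the term is at most
$$\log\binom{c-r}{q-r}+2L-qL\Big[1-(1-\eta)\frac{q-1}{c-1}-\frac\eta4\Big].$$
If $q\le c/2$, the first summand is at most $qL/19$ and the bracket is at least $1/2$. If $q>c/2$, the first summand is at most $2q$ and the bracket is at least $3\eta/4$. In both cases the total is at most $2L-\eta qL/2\le-4L$ for large $p$. Since $L\ge0.95\log p$, this proves (7), and hence (6).

*Step 5: making the decomposition exact.* Let $J=\{i:b_i>1+\eta\}$. By (6), Markov's inequality and sub-Gaussian tails, whp
$$|J|\le p^{3/5},\qquad\sum_{i\ne j}(b_{ij}-sH_{ij})^2\le p^{8/5},\qquad\max|H_{ij}|\le\log p.$$
Set the rows and columns of $B$ indexed by $J$ to zero. The result $B'$ lies in $\mathcal F_c$ and has diagonal at most $1+\eta$.

Let $R'$ be the off-diagonal part of $\frac{(c-1)s}{p-1}H-B'$. Then $\|R'\|_F\le C(c/p)\,p^{4/5}\log p=o(1)$, and
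$$(1+2\eta)I+\frac{(c-1)s}{p-1}H=B'+\big((1+\eta)I-\operatorname{diag}B'\big)+(\eta I+R').$$
All three terms lie in $\mathcal F_c$, the last by Lemma 1(b). ∎

**Proof of Theorem 2(a).** Since $n_*\ge p^2/(2c^2)$, condition (3) holds for large $p$. Choose $\eta\le1/25$ so small that $1+2\eta\le(1-\eta)^2\sqrt{1+\epsilon}$.

Rescale the matrix of Lemma 6 with $H=-G$. This gives $tI-G/\sqrt n\in\mathcal F_c$ for some $t\le1-\eta$. By (4), $\Delta\Sigma\Delta$ is this matrix plus $(1-t)I+R$, which lies in $\mathcal F_2$ by Lemma 1(b). Hence $\Sigma\in\mathcal F_c$. ∎

**Proof of Theorem 2(b).** We average over principal submatrices, as in [6]. Let $n'=n-p+c$ and $K=n'(X^TX)^{-1}$, and let $K^\circ$ be the off-diagonal part of $K$. Padding submatrices with zeros, we have
$$\tfrac12I+K^\circ=\frac pc\operatorname{avg}_{|T|=c}\Big[\tfrac12I_T+\frac{p-1}{c-1}K_T^\circ\Big].$$
By (F3) and (F1), $\|K_T^\circ\|\le2\|K_T-I_T\|\le C\sqrt{c/n}$ with probability at least $1-2e^{-c/2}$, where $C$ is absolute. For large $C_0$ the bracket is then PSD. By Markov's inequality, whp this fails for at most a fraction $e^{-c/4}$ of the sets $T$.

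For large $C_0$, (F1) also gives $\|K-I\|\le1/4$ and $\|n'\Sigma-K\|_F=o(1)$ whp. The failing sets therefore contribute Frobenius norm at most $Cp^3e^{-c/4}=o(1)$. Since $K_{ii}\ge3/4$, the matrix $n'\Sigma$ is a member of $\mathcal F_c$ plus $\frac14I+R''$, with $\|R''\|_F=o(1)$. Lemma 1(b) completes the proof. ∎

For Remark 2, note that $\Delta^{-1}X^TX\Delta^{-1}=I+G/\sqrt n$. Above the threshold, use Lemma 6 with $H=G$. Below it, use the separating matrix $I-A/((1+5\eta)\lambda)$.

### 5.4 Proof of Theorem 3

By (F1), $\operatorname{dist}(I)$, which is the condition number of $\Sigma$, converges to the stated limit. This gives the upper bound.

For the lower bound, fix $\delta\in(0,1/2)$ and let $t=\lfloor\delta p\rfloor$. Let $P_+$ and $P_-$ project onto the eigenvectors of the $t$ largest and the $t$ smallest eigenvalues of $S$. Each is a uniformly random projection of rank $t$. For a fixed unit vector $v$, the Johnson–Lindenstrauss estimate [13] gives
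$$\mathbb P\big(|v^TP_\pm v-t/p|>\delta t/(2p)\big)\le2e^{-p/C}.$$
Since $c=o(p)$, the set in (F2) with $\eta=1/4$ has size $e^{o(p)}$. So whp $|v^TP_\pm v-t/p|\le\delta t/p$ for all unit $c$-sparse $v$. Hence every $K\in\mathcal F_c$ satisfies
$$\langle P_+,K\rangle\ge\frac{1-\delta}{1+\delta}\langle P_-,K\rangle.$$
If $a\Sigma\preceq K\preceq b\Sigma$ with $a>0$, it follows that
$$\frac ba\ge\frac{1-\delta}{1+\delta}\cdot\frac{\langle P_-,\Sigma\rangle}{\langle P_+,\Sigma\rangle}.$$
By (F1) we may replace $n\Sigma$ by $S^{-1}$ in the last ratio, with error $o(1)$. The spectral distribution of $S$ converges to the Marchenko–Pastur law, whose support is $[(1-\alpha^{-1/2})^2,(1+\alpha^{-1/2})^2]$. By (F1), whp every eigenvalue is within $o(1)$ of this interval. Letting $p\to\infty$ and then $\delta\to0$, the ratio tends to the ratio of the endpoints, which is the stated limit. ∎
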